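# No Implicit Loss: Universality of GAN Training in the Neural Tangent Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Tangent Kernel analysis of Generative Adversarial Networks (GANs) suggests that the generator minimizes an implicit loss set by the discriminator's architecture. This loss is known for linear adversarial losses, and finding it for the least-squares and original GANs was left open. We prove that it does not exist, and that the generator can instead follow arbitrary dynamics. We consider an infinite-width ReLU discriminator of any depth, trained from zero for any finite time at each generator step. Given any smooth vector field on a ball, we construct a finite dataset on which generator training reproduces this field on an attracting invariant manifold, to any accuracy and up to a time scale. Attracting cycles occur from data dimension 6 and strange attractors from dimension 10. The cause is early stopping of the discriminator, which makes interactions between generated samples non-reciprocal.

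## 1. Introduction

GANs (Goodfellow et al., 2014) are usually explained by naming a divergence that the generator minimizes. Franceschi et al. (2022) showed that the classical divergences do not describe alternating training on finite data, and modeled the discriminator by its Neural Tangent Kernel (NTK; Jacot et al., 2018). For the Integral Probability Metric (IPM) loss, they found that the generator descends a Maximum Mean Discrepancy (MMD). They then asked, in their Section 5.2, for the corresponding implicit loss $\mathscr C$ of LSGAN and other standard models, including when the discriminator is incompletely trained. Such a loss would exclude cycles and would be the natural starting point for a convergence theory.

We answer this question negatively with a universality theorem. Fix the depth of a ReLU discriminator, its training time, the generator's kernel, and either the original or the least-squares loss. In a suitable dimension, there is a single target distribution whose arbitrarily small perturbations make the generated samples follow any prescribed flow. This behavior attracts an open set of initializations and survives sampling of the data. Hence the generator is not a gradient flow of any functional in any geometry, and its training can be chaotic.

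The model is deterministic and in continuous time, and the discriminator has a concave loss and no memory of past generators. The mechanism we exhibit is therefore distinct from the familiar oscillation between two players. Under early stopping, the force that one generated sample exerts on another depends on the whole history of its classification error. We show that the data can exploit this to make one pair of samples follow another without any reaction. One-way couplings then suffice to build any vector field.

## 2. Related Work

**GANs as gradient flows.** With a pointwise optimal discriminator, GAN training is a gradient flow of an $f$-divergence, in a geometry given by the generator (Chu et al., 2020; Yi et al., 2023). Gradient structures also hold for MMD discriminators (Arbel et al., 2019; Mroueh & Nguyen, 2021; Chizat et al., 2026) and for optimal discriminators with an explicit kernel penalty (Glaser et al., 2021). Our setting is that of Franceschi et al. (2022), later developed by Franceschi et al. (2023) and Cao et al. (2026). To our knowledge, the existence of $\mathscr C$ for the standard nonlinear losses had remained open.

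**Non-convergence.** Mescheder et al. (2018) exhibit cycles of simultaneous descent-ascent, and Li et al. (2018) separate optimal from first-order discriminators on Gaussian mixtures. Becker et al. (2022) study kernel discriminators on well-separated clusters, a device that we also use. They find bad equilibria and samples propelled by the discriminator's memory. In our result, it is the generator's own closed dynamics that cycles or is chaotic.

**Universality.** Realizing arbitrary flows inside a class of systems goes back to Smale (1976); see also Tao (2017). Realization on center or slow manifolds was used for parabolic equations by Poláčik (1995) and Vakulenko (2000), and we follow this general strategy. Andrade et al. (2021) prove universality of replicator dynamics when the game is freely designed. Here the losses and the discriminator are prescribed, and only the data are chosen. That non-reciprocal interactions can sustain motion is well known in physics (Fruchart et al., 2021).

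## 3. The Implicit Loss Problem

We recall the model and explain what a negative answer requires.

### 3.1. GANs in the Infinite-Width Limit

Let $\alpha$ and $\beta$ be the generated and target distributions, compactly supported in $\mathbb R^n$. A GAN is specified by functions $a,b,c\colon\mathbb R\to\mathbb R$. The discriminator ascends $\int a(f)\,d\alpha-\int b(f)\,d\beta$. With NTK $k$, it obeys

$$\partial_t f_t=\int k(\cdot,x)\,a'(f_t(x))\,d\alpha(x)-\int k(\cdot,y)\,b'(f_t(y))\,d\beta(y),\qquad f_0=0. \tag{1}$$

It is retrained up to a time $\tau>0$ at each generator step, as in the IPM analysis and the infinite-width experiments of Franceschi et al. (2022).

The generator produces $N$ samples $X=(x_1,\dots,x_N)$, so that $\alpha=\frac1N\sum_\ell\delta_{x_\ell}$. It descends $\int c(f_\tau)\,d\alpha$ with $f_\tau$ held fixed:

$$\dot x_\ell=-\sum_{\ell'}G_{\ell\ell'}\,c'(f_\tau(x_{\ell'}))\,\nabla f_\tau(x_{\ell'}). \tag{2}$$

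Here $G$ is the Gram matrix of the generator's NTK on its latent inputs, divided by $N$. The choice $G=I$ gives free particles. We write $a_i,b_i,c_i$ for the $i$-th derivatives of $a,b,c$ at $0$.

**Assumption 1 (Loss regularity).** The functions $a,b,c$ are real analytic, $a'$ and $b'$ are Lipschitz, and $a_1=b_1\ne0$.

### 3.2. Potentials and Lyapunov Functions

Franceschi et al. (2022) define $\mathscr C$ as a *potential*, that is, a functional whose derivative at $\alpha$ in the direction $\alpha'-\alpha$ is $\int c(f_\tau)\,d(\alpha'-\alpha)$. This is already too much to ask, as we show in Appendix A.7.

**Proposition 1 (No potential).** Suppose that Assumption 1 holds and $2a_1c_2\ne a_2c_1$. Let $k$ be continuous and symmetric. Suppose that some three points have a positive definite Gram matrix whose off-diagonal entries are not all equal. Then, for every $\beta$, there is no potential, except possibly for a discrete set of times $\tau$.

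This does not settle the underlying question. Equation (2) could still be a gradient flow in another geometry. More generally, it could have a *strict Lyapunov function*, one that decreases strictly along every non-stationary trajectory. Excluding this requires control of the long-time dynamics.

## 4. Universality of the Generator's Dynamics

We state our assumptions in Section 4.1 and the result in Section 4.2, and describe the mechanism in Section 4.3. The proof occupies Appendices A.1 to A.6.

### 4.1. Architecture and Losses

**Assumption 2 (Architectures).** The kernel $k$ is the NTK of a fully connected ReLU or leaky ReLU network with at least one hidden layer and nonzero weight and bias scales. The matrix $G$ is symmetric positive definite.

**Assumption 3 (Nonlinear loss).** We have $a_2\le0<b_2$ and $(a_2,b_3)\neq(0,0)$. Moreover, either $a_1c_1>0$, or $c_1=0<c_2$.

The ReLU kernel has a conical singularity on the diagonal. In Equation (2) we use the symmetric derivative, so the gradient of $k(\cdot,x)$ at $x$ is $\frac12\nabla_x[k(x,x)]$. This is the convention under which IPM training is exactly the gradient flow of the squared MMD. Remark 1 shows that our conclusions are not an artifact of it.

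### 4.2. Main Result

A vector field $V$ on the unit sphere $S^m\subset\mathbb R^{m+1}$ is *odd* if $V(-u)=-V(u)$. Any smooth field on a closed ball of $\mathbb R^m$ can be placed in an open hemisphere and extended to an odd field.

**Theorem 1 (Universality).** Under Assumptions 1 to 3, fix $\tau>0$ and integers

$$m\ge1,\qquad 2\le P\le N/2,\qquad n\ge P(m+1)+2 .$$

There are a compact set $Z\subset\mathbb R^n$, a distribution $\beta_0$ on $Z$, and an affine embedding $\iota_0\colon S^m\to(\mathbb R^n\setminus Z)^N$ with the following properties. Under $\iota_0$, each of $2P$ samples ranges over a round $m$-sphere and the others are constant.

For every smooth odd field $V$ on $S^m$, every $r\ge1$ and every $\varepsilon>0$, there are a distribution $\beta_1$ on $Z$ with $\|\beta_1-\beta_0\|_{\rm TV}\le\varepsilon$ and a constant $C>0$ such that, for every distribution $\beta$ on $Z$ in a weak neighborhood of $\beta_1$:

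1. Equation (2) has an asymptotically stable invariant manifold $\iota(S^m)$, with $\|\iota-\iota_0\|_{C^r}<\varepsilon$.
2. For $X=\iota(u)$, Equation (2) reads $\dot u=C\,\widetilde V(u)$, with $\|\widetilde V-V\|_{C^r}<\varepsilon$.

With $P=2$, the required dimension does not depend on $N$. With $P=N/2$, every generated sample moves. Empirical measures converge weakly, so the conclusion almost surely holds for all sufficiently large i.i.d. datasets drawn from $\beta_1$.

**Corollary 1 (Cycles and chaos).** Under Assumptions 1 to 3, let $\tau>0$ and $N\ge4$.

1. If $n\ge6$, there is a finite dataset for which Equation (2) has an attracting periodic orbit. It then has no strict Lyapunov function, and the generated distribution fails to converge from an open set of initializations.
2. If $n\ge10$, there is a finite dataset for which Equation (2) has a hyperbolic strange attractor.

**Remark 1 (Smooth activations).** Once $V,r,\varepsilon,\beta$ are fixed, the conclusions persist when ReLU is replaced by the softplus $\lambda^{-1}\log(1+e^{\lambda x})$ with $\lambda$ large enough. The discriminator is then smooth everywhere.

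### 4.3. Early Stopping and Non-Reciprocity

The mechanism is easiest to see when $b$ is quadratic. Let $\mathcal T_\beta$ be the integral operator of $k$ with respect to $\beta$, and set $K_t(\cdot,x)=e^{-b_2t\mathcal T_\beta}k(\cdot,x)$. Up to a function independent of $X$,

$$f_\tau=\frac1N\sum_\ell\int_0^\tau K_{\tau-t}(\cdot,x_\ell)\,a'(f_t(x_\ell))\,dt .$$

Each $K_t$ is symmetric, but it is integrated against a history that belongs to the emitting sample. Two samples with non-proportional histories thus act on each other through different kernels.

The proof turns this into control in three steps. First, we build a target with spherical modes, each of which holds a pair of samples that is free to rotate. Second, we compute the torque that one additional data point exerts on these pairs. Third, we show that combinations of such torques produce one-way couplings. All pairs are then made to follow the first one, which is pushed by $V$ evaluated at the position of the second.

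## 5. Consequences for Specific Losses

### 5.1. Original GAN and LSGAN

The original GAN has $a=-\log(1+e^{x})$ and $b=\log(1+e^{-x})$. LSGAN (Mao et al., 2017) has $a=-(x+1)^2$ and $b=(x-1)^2$. The table shows that Proposition 1 and Theorem 1 apply to their usual variants.

| Model | $a_1=b_1$ | $-a_2=b_2$ | $c_1$ | $c_2$ |
|---|---|---|---|---|
| Minimax, $c=a$ | $-1/2$ | $1/4$ | $-1/2$ | $-1/4$ |
| Non-saturating, $c=b$ | $-1/2$ | $1/4$ | $-1/2$ | $1/4$ |
| LSGAN, $c=x^2$ | $-2$ | $2$ | $0$ | $2$ |
| LSGAN, $c=(x-1)^2$ | $-2$ | $2$ | $-2$ | $2$ |

**Remark 2 (Optimal discriminator).** For LSGAN with $c=x^2$, finitely supported $\beta$, and a continuous strictly positive definite kernel, no potential exists at $\tau=\infty$ either. Take a finitely supported $\alpha$ and a point $x$, both away from $\operatorname{supp}\beta$. On the open segment from $\alpha$ to $\delta_x$, the discriminator equals $-1$ at all generated points, so a potential is constant there. Its derivative at $\alpha$ then gives $f_\infty(x)^2=1$ for all such $x$. This is impossible for a continuous function taking both values $\pm1$.

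### 5.2. Losses That Have an Implicit Objective

The condition $(a_2,b_3)\ne(0,0)$ cannot be removed.

**Proposition 2 (Regularized MMD).** Under Assumptions 1 and 2, let $a,c$ be affine with $a_1c_1>0$, and let $b$ be quadratic. Put $k_\tau=\int_0^\tau K_t\,dt$. Then $\mathscr C=\frac{a_1c_1}2\,\mathrm{MMD}^2_{k_\tau}(\alpha,\beta)$ is a potential. For distinct samples outside $\operatorname{supp}\beta$, Equation (2) is $\dot X=-NG\,\nabla_X\mathscr C$.

This is a spectrally regularized MMD of the kind studied by Hagrass et al. (2024). For quadratic $a,b$ with $b_2>0$ and $c=a_1x$, we obtain a dichotomy: training is a gradient flow if $a_2=0$, and it is universal for every $a_2<0$.

## 6. Conclusion

For the standard nonlinear losses, the implicit objective suggested by the NTK analysis of GANs does not exist, and the data can make the generator follow any flow. A general convergence theory must therefore restrict the data or change how the discriminator is trained.

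Our result is a worst-case one. The datasets are designed, the motion can be slow, and we do not claim that the $N$ generated samples could fit the data exactly. Theorem 1 does not cover finite widths, warm-started discriminators, or $\tau=\infty$. How strong non-reciprocity is on natural data remains open.

# Appendix

## A. Proofs of Theoretical Results

Appendices A.1 and A.2 contain preliminaries. Appendices A.3 to A.5 carry out the three steps of Section 4.3, and Appendix A.6 concludes. Matrices of size $N\times N$ act on $(\mathbb R^n)^N=\mathbb R^N\otimes\mathbb R^n$ through the first factor.

### A.1. Results on Invariant Manifolds

A compact invariant manifold without boundary is *$r$-normally attracting* if the linearized flow contracts normal directions exponentially, at a rate exceeding $r$ times any tangential contraction rate. Such a manifold is asymptotically stable. We call a compact manifold $\mathcal O$ of zeros of a vector field an *attracting manifold of equilibria* if, at each of its points, the Jacobian has exactly $\dim\mathcal O$ zero eigenvalues and all others have negative real part.

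**Fact 1 (Fenichel, 1979, Theorem 9.1).** Let $\mathcal F_\delta$ be a smooth family of vector fields, let $\mathcal O$ be an attracting manifold of equilibria of $\mathcal F_0$, and let $r$ be finite. For small $\delta>0$, $\mathcal F_\delta$ has an $r$-normally attracting manifold $\iota_\delta(\mathcal O)$. As $\delta\to0$,

$$\iota_\delta\to\mathrm{id},\qquad \delta^{-1}\iota_\delta^*\mathcal F_\delta\to\Pi\,\partial_\delta\mathcal F_\delta|_{\delta=0}\qquad\text{in }C^r,$$

where $\Pi$ projects onto $T\mathcal O$ along the range of the Jacobian of $\mathcal F_0$.

**Fact 2 (Fenichel, 1971; Hirsch et al., 1977, Theorem 4.1).** An $r$-normally attracting manifold persists under $C^r$-small perturbations of the field. The perturbed manifold is $C^r$-close to the original and is again $r$-normally attracting.

### A.2. The Discriminator at Small Scales

The conical singularity of ReLU NTKs is known (Bietti & Bach, 2021). We need an analytic form of it. Put

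$$d=|x-y|,\qquad e=\frac{|x|^2-|y|^2}{d},\qquad p=\frac{|x|^2+|y|^2}2,$$

with $e=0$ if $x=y$. Note that $|e|\le|x+y|$.

**Lemma 1 (Kernel expansion).** For $x,y$ near $0$, we have $k(x,y)=\mathsf K(d,e,p)$ with $\mathsf K$ analytic near $0\in\mathbb R^3$. The function $\mathsf K(0,e,p)$ does not depend on $e$. The numbers $k_0=\mathsf K(0)$ and $\kappa=-\partial_d\mathsf K(0)$ are positive.

*Proof.* Let $\sigma_w,\sigma_b$ be the weight and bias scales, and let $\varsigma\in[0,1)$ be the activation's slope on negative inputs. The covariance $\Sigma^h$ and the NTK $\Theta^h$ of layer $h$ start from $\Theta^1=\Sigma^1=\sigma_b^2+\sigma_w^2\langle x,y\rangle/n$. Let $\vartheta_h$ be the angle between $x$ and $y$ for the kernel $\Sigma^h$. Near the origin, the recursion of Jacot et al. (2018) and the formulas of Cho & Saul (2009) give

$$\Sigma^{h+1}=\sigma_b^2+\Sigma^h\big(A+B(\tan\vartheta_h-\vartheta_h)\big),\qquad \Theta^{h+1}=\Sigma^{h+1}+(A-B\vartheta_h)\,\Theta^h,$$

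where $A=\sigma_w^2(1+\varsigma^2)/2$ and $B=\sigma_w^2(1-\varsigma)^2/(2\pi)$.

We show by induction that $\Sigma^h=\mu_h+\lambda_h(p-d^2g_h)$, with constants $\mu_h,\lambda_h>0$ and $g_h$ analytic in $(d,e,p)$, $g_h(0)=1/2$. This holds for $h=1$. If it holds for $h$, then

$$\Sigma^h(x,x)\Sigma^h(y,y)-\Sigma^h(x,y)^2=\lambda_hd^2\big[2(\mu_h+\lambda_hp)g_h-\lambda_hd^2g_h^2-\lambda_he^2/4\big],$$

and the bracket equals $\mu_h$ at $0$. Hence $\vartheta_h$ is $d$ times an analytic function that is positive at $0$. So $\tan\vartheta_h-\vartheta_h$ is divisible by $d^3$, which completes the induction.

It follows that $\Theta^h$ is analytic, independent of $e$ when $d=0$, and positive at $0$. At the origin, $\partial_d\Theta^1=0$ and $\partial_d\Theta^{h+1}=A\,\partial_d\Theta^h-B\,\Theta^h\partial_d\vartheta_h<0$. ∎

Scaling all data and samples by $s/\kappa$, with $s>0$, changes the time unit in Equation (2) and replaces $k$ by

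$$k^s(x,y)=\mathsf K(sd/\kappa,\ se/\kappa,\ s^2p/\kappa^2)=k_0-s|x-y|+O(s^2).$$

**It therefore suffices to prove Theorem 1 for $k^s$, for one small $s>0$.** On a bounded set, $k^s$ is a uniformly convergent power series in $s$ with continuous coefficients. Off the diagonal, it is an analytic function of $(s,|x|^2,|y|^2,\langle x,y\rangle)$. We write $\partial k^s$ for its partial derivative in $\langle x,y\rangle$. For $q\ge1$,

$$\partial^qk^s(x,y)=s\,(2q-3)!!\,|x-y|^{1-2q}+O(s^2). \tag{3}$$

Given a compact set $Z$, call $X$ *admissible* if its points are distinct and outside $Z$. For $\beta$ supported in $Z$, define

$$W=\int|\cdot-z|\,d(\beta-\alpha)(z).$$

In $\nabla W(x_\ell)$, the term $z=x_\ell$ is omitted.

**Lemma 2 (Regularity and expansion).** Locally on admissible configurations, and for small $|s|$:

1. The quantities $f_t|_Z$, $f_t(x_\ell)$ and $\nabla f_t(x_\ell)$ are analytic in $(s,X)$ and along segments of targets. The value $f_t(y)$ is also jointly analytic in $y$ off the supports of $\alpha,\beta$.
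2. The field of Equation (2) depends continuously on $\beta$, from the weak topology to every $C^r$ topology. It is likewise continuous under perturbations of the kernel that converge uniformly, in $C^\infty$ locally off the diagonal, and in $C^\infty$ along the diagonal.
3. There is a scalar function $\gamma$ such that
$$f_t=s\,a_1\big(tW+\gamma(t)\big)+O(s^2). \tag{4}$$
This expansion also holds for $\nabla f_t(x_\ell)$ and for spatial derivatives off the supports. Moreover $\gamma(\tau)=-\theta\tau\overline W$, where $\overline W\le\int W\,d\alpha$ and $\theta\in(0,1)$ does not depend on $X$ or $\beta$.

*Proof.* Equation (1) is an ODE for $\big((f_t(x_\ell))_\ell,\,f_t|_Z\big)$ in $\mathbb R^N\times C(Z)$. Its right-hand side is globally Lipschitz in the unknown, and analytic in the unknown and the parameters. The solution extends to other points by

$$f_t=\frac{a_1}N\sum_\ell\phi_\ell(t)\,k^s(\cdot,x_\ell)-\int_0^t\!\!\int k^s(\cdot,z)\,b'(f_{t'}(z))\,d\beta(z)\,dt', \tag{5}$$

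where $\phi_\ell(t)=a_1^{-1}\int_0^ta'(f_{t'}(x_\ell))\,dt'$. This proves item 1.

For item 2, evaluate the perturbed right-hand sides on the limiting solution. They converge uniformly, because the integrands form a compact subset of $C(Z)$. Grönwall's lemma and Equation (5) give convergence of the fields in $C^0$. Grönwall's lemma applied to the variational equations bounds all $X$-derivatives uniformly, and the Arzelà–Ascoli theorem gives convergence in $C^r$.

For item 3, we have $f_t=0$ at $s=0$ because $a_1=b_1$. The terms of order $s$ in Equation (1) give Equation (4), with $\gamma(0)=0$ and

$$\gamma'=-\lambda(\gamma+t\overline W),\qquad \lambda=k_0(b_2-a_2)>0,\qquad \overline W=\frac{b_2\int W\,d\beta-a_2\int W\,d\alpha}{b_2-a_2}.$$

Thus $\theta=1-(1-e^{-\lambda\tau})/(\lambda\tau)$. Finally, $\int W\,d(\alpha-\beta)$ is the energy distance, which is nonnegative (Székely & Rizzo, 2013). Hence $\overline W\le\int W\,d\alpha$. ∎

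We write Equation (2) as $\dot X=-GD\,\omega$, where

$$\omega_\ell=\frac{\nabla f_\tau(x_\ell)}{sa_1\tau},\qquad D=\operatorname{diag}\big(sa_1\tau\,c'(f_\tau(x_\ell))\big).$$

The field $\omega$ is analytic across $s=0$, where $\omega_\ell=\nabla W(x_\ell)$.

### A.3. An Attracting Manifold of Equilibria

**Lemma 3 (One spherical mode).** Let $E\subset\mathbb R^n$ be a subspace of dimension $m+1\ge2$. Let $U(x)=\mathbb E|x-y|$, with $y$ uniform on the unit sphere of $E$, and

$$\mathcal E(x^+,x^-)=2U(x^+)+2U(x^-)-|x^+-x^-|.$$

There is $\rho\in(0,1)$ such that $(\rho u,-\rho u)$ is a critical point for every unit $u\in E$. The Hessian there is positive semi-definite, with kernel $\{(w,-w):w\in E\cap u^\perp\}$. Moreover, $\varpi:=2U(\rho u)-2\rho>0$.

*Proof.* Put $\bar U(\rho)=U(\rho u)$, a $C^1$ function with $\bar U'(0)=0$. Jensen's inequality gives $\bar U(\rho)>\rho$. Since $1-\langle u,y\rangle=|u-y|^2/2$, we have $\bar U'(1)=\bar U(1)/2>1/2$. So $\bar U'(\rho)=1/2$ for some $\rho\in(0,1)$, and this is the criticality condition.

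At both points $x=\pm\rho u$, the Hessian of $U$ is the same positive definite matrix

$$\mathsf H=\mathbb E\Big[\frac{I}{|x-y|}-\frac{(x-y)(x-y)^\top}{|x-y|^3}\Big].$$

It is scalar on each of $\mathbb Ru$, $E\cap u^\perp$ and $E^\perp$. On $E\cap u^\perp$ it equals $\bar U'(\rho)/\rho=1/(2\rho)$. On $E^\perp$ it is strictly larger, since the subtracted term vanishes there.

For a displacement $(p+v,p-v)$, the second variation of $\mathcal E$ is

$$4\,p^\top\mathsf Hp+4\,v^\top\mathsf Hv-\frac2\rho\big(|v|^2-\langle u,v\rangle^2\big).$$

This is nonnegative, and vanishes exactly when $p=0$ and $v\in E\cap u^\perp$. ∎

**The reference target.** Decompose $\mathbb R^n=E_0\oplus E_1\oplus\dots\oplus E_P$ orthogonally, with $\dim E_j=m+1$ for $j\ge1$ and $\dim E_0\ge2$. Take a unit vector $\mathbf e\in E_0$ and centers $o_j=jL\mathbf e$ for $1\le j\le N-P$, where $L$ will be large. Fix radii

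$$R_1\in(\theta,1),\qquad R_2=\dots=R_P=1 .$$

The distribution $\beta_0$ has the following modes:

- For $j\le P$, it has mass $2/N$, uniform on the sphere of center $o_j$ and radius $R_j$ in $o_j+E_j$.
- For $j>P$, it has mass $1/N$, uniform on a circle of center $o_j$ and radius $\varpi$ in $E_0$.

It is invariant under $\Gamma=O(E_1)\times\dots\times O(E_P)$.

Let $\mathcal S$ be the product of the unit spheres of $E_1,\dots,E_P$. For $u\in\mathcal S$, consider configurations $X(u)$ of the form

$$x_j^\pm=p_j\pm\rho_ju_j\quad(j\le P),\qquad x_j=p_j\quad(j>P),\qquad p_j\in E_0. \tag{6}$$

We call a mode together with its one or two samples a *cluster*. Let $\mathsf d_j\in\mathbb R^N$ have entries $\pm1$ at the indices of $x_j^\pm$ and $0$ elsewhere. The tangent space of $\mathcal O=X(\mathcal S)$ is $T=\bigoplus_jT_j$, where $T_j=\mathsf d_j\otimes(E_j\cap u_j^\perp)$.

**Proposition 3 (Freely rotating pairs).** For every large $L$, there are $s_0>0$ and analytic functions $p_j(s),\rho_j(s)$ on $(-s_0,s_0)$ such that $\omega=0$ on $\mathcal O$ for the target $\beta_0$. For $0<s<s_0$:

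1. $D$ is positive on $\mathcal O$, with a common value $D_j$ on each pair.
2. $\mathcal O$ is an attracting manifold of equilibria of Equation (2).
3. The Jacobian $H$ of $\omega$ has range $T^\perp$.

As $L\to\infty$, we have $p_j(0)-o_j\to0$ and $\rho_j(0)\to R_j\rho$.

*Proof.* **Existence.** Measure each sample from the center of its cluster and set $s=0$. The measure $\beta_0-\alpha$ has zero mass on each cluster. Other clusters therefore contribute $O(1/L)$ to $\nabla W(x_\ell)$, locally in $C^1$. So $\omega$ converges, as $L\to\infty$, to the gradient of a sum of energies, one for each cluster.

For a pair, this energy is a rescaling of $\mathcal E/N$. For a single sample, it is $1/N$ times the mean distance to a circle, which has a nondegenerate minimum at the center. By Lemma 3, the configuration $p_j=o_j$, $\rho_j=R_j\rho$ is critical. Its Hessian $H^\infty$ is block diagonal by clusters and positive semi-definite, with kernel $T$.

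For fixed $u$, the configurations (6) form a linear space $\mathcal X$ orthogonal to $T$. It is the common fixed space of the following symmetries: the groups $O(E_j\cap u_j^\perp)$, and the maps $\mathsf s_j$ that reflect the direction $u_j$ and exchange the labels of $x_j^\pm$. The field $\omega$ is equivariant under these symmetries, so it maps admissible points of $\mathcal X$ into $\mathcal X$.

Since $H^\infty$ is invertible on $\mathcal X$, the zero persists for large $L$. It then continues analytically in $s$ by the implicit function theorem. By $\Gamma$-equivariance, $\omega$ vanishes on all of $\mathcal O$.

**Item 1.** Equality on pairs follows from symmetry. If $c_1\neq0$, then $D/s\to a_1c_1\tau I$ as $s\to0$. If $c_1=0$, then by Lemma 2,

$$D/s^2\to c_2a_1^2\tau^2\operatorname{diag}\big(W(x_\ell)-\theta\overline W\big).$$

At the equilibrium, $\beta_0-\alpha$ has zero mass on each cluster, and its first moment there tends to zero as $L\to\infty$. Hence, at bounded distance from a cluster, $W$ converges to the contribution of that cluster alone. Thus $NW(x_\ell)$ tends to $R_1\varpi$ on the first pair and to $\varpi$ on all other samples. The limit of $W(x_\ell)-\theta\overline W$ is at least $(R_1-\theta)\varpi/N>0$.

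In both cases, a positive multiple of $D$ converges, as $s\to0$ and then $L\to\infty$, to a positive matrix $D^\infty$ that is scalar on each cluster.

**Item 2.** The Jacobian of Equation (2) is $-GDH$, and it vanishes on $T$. The matrix $D^\infty H^\infty$ is symmetric positive semi-definite with kernel $T$. So $GD^\infty H^\infty$, which is similar to $G^{1/2}D^\infty H^\infty G^{1/2}$, has exactly $\dim T$ zero eigenvalues, the others being positive. Continuity of the spectrum proves item 2 and gives $\ker H=T$. The choice of $L$ and $s_0$ is uniform in $u$, because the Jacobians at different points of $\mathcal O$ are conjugate under $\Gamma$.

**Item 3.** The space $T_j$ is the joint $(-1)$-eigenspace of two commuting orthogonal involutions: $\mathsf s_j$, and the sign change of $E_j\cap u_j^\perp$. The matrix $H$ commutes with both, so it commutes with the orthogonal projection onto $T_j$. Hence its range lies in $T^\perp$, and equality follows from $\ker H=T$. ∎

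### A.4. The Torque Exerted by a Data Point

We will use two *probe points* of the form $o_1+\lambda\mathbf e\in E_0$, where the two values of $\lambda$ are chosen in Lemma 5 independently of $L$. Let $Y$ be the union of two small closed balls centered at them, disjoint from $\operatorname{supp}\beta_0$ and from all sample positions in $\mathcal O$. Let $Z$ be a compact $\Gamma$-invariant neighborhood of $Y\cup\operatorname{supp}\beta_0$ that also avoids these positions. After decreasing $s_0$, these sets can be taken independent of $s$.

From now on, $f_t$ is the discriminator for $X(u)$ and $\beta_0$. For $j\le P$ and $w\in E_j\cap u_j^\perp$, define

$$\xi(z)=\big\langle w,\ \nabla_1k^s(x_j^+,z)-\nabla_1k^s(x_j^-,z)\big\rangle,\qquad S_th=\int k^s(\cdot,z)\,b''(f_t(z))\,h(z)\,d\beta_0(z).$$

Let $\psi_t=\psi^{j,w}_t$ solve the linear equation

$$\psi_t=\xi-\int_t^\tau S_{t'}\psi_{t'}\,dt'. \tag{7}$$

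Off the samples,

$$\xi(z)=\langle w,z\rangle\big(\partial k^s(x_j^+,z)-\partial k^s(x_j^-,z)\big), \tag{8}$$

and $\xi$ vanishes at every sample. Thus $\xi$ is odd under the reflection of the direction $w$, and also under the reflection of the direction $u_j$. Both reflections preserve $\beta_0$ and $f_t$, so $\psi_t$ is odd under both as well. In particular, $\psi_t$ vanishes at all samples and on all modes other than the $j$-th.

**Proposition 4 (Torque).** There are nonzero constants $C_1,\dots,C_P$ with the following property. For $y\in Y$, define a vector field $\mathsf T_y$ on $\mathcal S$ by

$$\langle\mathsf T_y(u)_j,w\rangle=C_j\int_0^\tau\psi_t^{j,w}(y)\,b'(f_t(y))\,dt. \tag{9}$$

For any distribution $\nu$ on $Y$, the limiting field of Fact 1 for the targets $(1-\delta)\beta_0+\delta\nu$ is $\int\mathsf T_y\,d\nu(y)$. This field vanishes when $\nu$ is $\Gamma$-invariant.

*Proof.* The derivative of the discriminator at $\delta=0$ is $h_t=\int k^s(\cdot,z)\,d\mu_t(z)$, where $\mu_0=0$ and

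$$\partial_t\mu_t=h_t\big(a''(f_t)\,\alpha-b''(f_t)\,\beta_0\big)-b'(f_t)(\nu-\beta_0).$$

By symmetry of the kernel, $\int S_t\psi_t\,d\mu_t=\int h_t\,b''(f_t)\,\psi_t\,d\beta_0$. Also, $\psi_t=0$ on the samples, and $\int\psi_t\,b'(f_t)\,d\beta_0=0$ by oddness. Therefore

$$\frac d{dt}\int\psi_t\,d\mu_t=-\int\psi_t\,b'(f_t)\,d\nu .$$

With $\omega'=\partial_\delta\omega|_{\delta=0}$, this gives

$$sa_1\tau\,\langle\omega',\mathsf d_j\otimes w\rangle=\int\xi\,d\mu_\tau=-\int_0^\tau\!\!\int\psi_t\,b'(f_t)\,d\nu\,dt .$$

By Proposition 3, the limiting field is the vector $\dot X=\sum_i\rho_i\,\mathsf d_i\otimes\dot u_i\in T$ such that $D^{-1}G^{-1}\dot X+\omega'\in T^\perp$. Pair this with $\mathsf d_j\otimes w$. Since the spaces $E_i$ are orthogonal, we obtain

$$\rho_jD_j^{-1}\big(\mathsf d_j^\top G^{-1}\mathsf d_j\big)\langle\dot u_j,w\rangle=-\langle\omega',\mathsf d_j\otimes w\rangle .$$

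The prefactor is positive and independent of $u$, which proves the formula. For $\Gamma$-invariant $\nu$, the integral vanishes by oddness. ∎

Let $\mathcal V$ be the linear span of all $y$-derivatives of $\mathsf T_y$ at the two probe points. Although data can only be added with positive weights, all of $\mathcal V$ is accessible:

$$\text{every field in }\mathcal V\text{ is a }C^\infty\text{ limit of positive multiples of fields }\textstyle\int\mathsf T_y\,d\nu(y). \tag{10}$$

Indeed, $\mathsf T_y(u)$ is jointly smooth. By mollification, every element of $\mathcal V$ is a limit of fields $\int_Y\mathsf T_y\,g(y)\,dy$ with $g$ bounded. Adding a constant to $g$ makes it positive. This does not change the field, because Lebesgue measure on $Y$ is $\Gamma$-invariant.

### A.5. One-Way Interactions

Fix a probe point $y_0$ and write $y=y_0+y_1+\dots+y_P$ with $y_i\in E_i$. We denote by $\nabla_i$ the spherical gradient in $u_i$.

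For each pair $i$, take a unit vector $w\in E_i\cap u_i^\perp$ and write $\xi^i,\psi^i_t$ for the functions above. Let $\zeta_t^i$ be the derivative of $f_t$ when $u_i$ rotates towards $w$, and put

$$\pi_ih=\partial_{u_i}\partial_wh(y_0),$$

a second directional derivative in space. By $\Gamma$-equivariance, the numbers $\pi_i\xi^i$, $\pi_i\psi_t^i$ and $\pi_i\zeta^i_t$ do not depend on $u$ or $w$.

**Lemma 4 (Harmonic couplings).** Let $j\ge2$. Let $Q$ be a harmonic quadratic form on $E_1$, and $Q'$ a homogeneous harmonic polynomial of even degree $q$ on $E_j$. The field $Q(\partial_{y_1})Q'(\partial_{y_j})\mathsf T_y|_{y=y_0}$ has only components $1$ and $j$. Its first component is $A_{j,q}\nabla_1\big(Q(u_1)Q'(u_j)\big)$. If $q=2$, its $j$-th component is $B_j\nabla_j\big(Q(u_1)Q'(u_j)\big)$. The constants do not depend on $Q,Q'$, and

$$A_{j,2}=C_1\int_0^\tau\pi_1\psi^1_t\;\pi_j\zeta^j_t\;b''(f_t(y_0))\,dt,\qquad B_j=C_j\int_0^\tau\pi_j\psi^j_t\;\pi_1\zeta^1_t\;b''(f_t(y_0))\,dt .$$

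*Proof.* A homogeneous harmonic differential operator, evaluated at the origin, annihilates multiples of $|y_i|^2$. We may therefore compute Taylor series modulo the ideal generated by $|y_1|^2,\dots,|y_P|^2$. Modulo this ideal, $k^s(z,y)$ depends only on $y_i$ when $z\in E_0\oplus E_i$, and is constant when $z\in E_0$.

In Equation (5), the contribution of cluster $i$ is invariant under $O(E_i\cap u_i^\perp)$ and under the reflection of $u_i$. In Equation (7), only cluster $i$ contributes to $\psi^i_t$, which is odd under the two reflections. Hence

$$f_t(y)\equiv f_t(y_0)+\sum_i\sum_{q=2,4,\dots}g_{i,q}(t)\langle u_i,y_i\rangle^q,$$

$$\psi^i_t(y)\equiv(\pi_i\psi_t^i)\,\langle u_i,y_i\rangle\langle w,y_i\rangle+\text{terms of higher degree in }y_i .$$

The coefficients $g_{i,q}$ do not depend on $u$, so $\pi_i\zeta^i_t=2g_{i,2}(t)$.

Insert these series into Equation (9), and use

$$Q'(\partial_y)\langle u,y\rangle^q=q!\,Q'(u),\qquad Q(\partial_y)\big(\langle u,y\rangle\langle w,y\rangle\big)=\partial_wQ(u).$$

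This gives all the claims, with

$$A_{j,q}=C_1\,q!\int_0^\tau\pi_1\psi^1_t\cdot\big[\text{coefficient of }\langle u_j,y_j\rangle^q\text{ in }b'(f_t(y))\big]\,dt. \tag{11}$$

∎

If $A_{j,2}/B_j$ were the same at every probe point, these couplings would have action and reaction in a fixed proportion. The next lemma, which is the core of the proof, shows that the ratio varies.

**Lemma 5 (Non-reciprocity).** The two values of $\lambda$ can be chosen so that the following holds for all large $L$, then all small $s>0$, and every $j\ge2$. The vectors $(A_{j,2},B_j)$ at the two probe points are linearly independent.

*Proof.* We first fix $L$ and $y_0$ and expand in $s$. Here $W$ and $\gamma$ are taken at the equilibrium for $s=0$. Put

$$W_0=W(y_0),\qquad W_i=W(x_i^\pm),\qquad\Delta=W_j-W_1,\qquad\chi=a_1b_3/b_2 .$$

**Normalization.** By Equations (3) and (8), $\pi_i\xi^i=2\rho_i\,\partial^2k^s(x_i^+,y_0)$, which is of order exactly $s$. Both samples of pair $i$ have the same coefficient $\phi_i(t)$ in Equation (5), and it does not depend on $u$. Differentiating that equation gives

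$$\zeta^i_t=\frac{a_1\rho_i}N\,\phi_i(t)\,\xi^i-\int_0^tS_{t'}\zeta^i_{t'}\,dt'. \tag{12}$$

Define

$$\Psi_i(t)=\frac{\pi_i\psi_t^i}{\pi_i\xi^i},\qquad\Phi_i(t)=\frac{N\,\pi_i\zeta_t^i}{a_1\rho_i\,\pi_i\xi^i},\qquad\hat b(t)=\frac{b''(f_t(y_0))}{b_2}.$$

Up to a nonzero factor independent of $y_0$, the ratio $A_{j,2}/B_j$ equals $\widetilde A/\widetilde B$, where

$$\widetilde A=\int_0^\tau\Psi_1\Phi_j\,\hat b\,dt,\qquad\widetilde B=\int_0^\tau\Psi_j\Phi_1\,\hat b\,dt .$$

**Expansion of the factors.** On odd functions, the constant $k_0$ does not contribute to $S_t$. Thus $S_t=O(s)$ and $S_t-S_0=O(s^2)$ on odd functions, and the same holds for $\pi_iS_t$. Put

$$\sigma_i(t)=\frac{\pi_iS_t\xi^i}{\pi_i\xi^i}=O(s),\qquad \eta_i=\frac{\pi_iS_0^2\xi^i}{\pi_i\xi^i}=O(s^2).$$

Iterating Equations (7) and (12) gives

$$\Psi_i(t)=1-\int_t^\tau\sigma_i+\eta_i\frac{(\tau-t)^2}2+O(s^3),\qquad\Phi_i(t)=\phi_i(t)-\int_0^t\sigma_i\phi_i+\eta_i\frac{t^3}6+O(s^3).$$

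By Equation (4),

$$\phi_i(t)=t+sa_2\int_0^t\big(t'W_i+\gamma(t')\big)dt'+O(s^2),\qquad\hat b(t)=1+s\chi\big(tW_0+\gamma(t)\big)+O(s^2).$$

The functions $\phi_i$ do not depend on $y_0$.

For $z$ on the $i$-th mode, $\pi_ik^s(\cdot,z)=\partial^2k^s(z,y_0)\langle z,u_i\rangle\langle z,w\rangle$. Neither $\partial^2k^s(z,y_0)$ nor $|z-y_0|$ depends on the choice of $z$ in this mode. Define a measure on it by

$$dM_i(z)=\frac{b_2}{2\rho_i}\,\langle z,u_i\rangle\langle z,w\rangle^2\Big(\frac1{|z-x_i^+|}-\frac1{|z-x_i^-|}\Big)d\beta_0(z),$$

with positions taken at $s=0$. This measure is positive and nonzero, since the last factor has the sign of $\langle z,u_i\rangle$. Let $|M_i|$ be its mass and $\widehat W_i$ the $M_i$-average of $W$. Equations (3), (4) and (8) give

$$\sigma_i(t)=\sigma_i(0)\Big(1+s\chi\big(t\widehat W_i+\gamma(t)\big)+O(s^2)\Big),$$

$$\sigma_i(0)=sv_i+O(s^2),\qquad v_i=|M_i|\,\frac{|x_i^+-y_0|^3}{|z-y_0|^3}.$$

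**Expansion of the ratio.** In $\widetilde A-\widetilde B$, the terms in $\sigma_1\sigma_j$ cancel up to $O(s^3)$. So do the terms in $\eta_1$ and $\eta_j$, because $\int_0^\tau t(\tau-t)^2/2\,dt=\int_0^\tau t^3/6\,dt$. What remains is

$$\widetilde A-\widetilde B=\int_0^\tau(\phi_j-\phi_1)\,\hat b\,dt-I_{1j}+I_{j1}+O(s^3),$$

where

$$I_{1j}=\iint_{0<t<t'<\tau}\Big(\sigma_1(t')\,\hat b(t)\,\phi_j(t)-\sigma_1(t)\,\hat b(t')\,\phi_1(t)\Big)dt\,dt'$$

and $I_{j1}$ is obtained by exchanging the indices. In the integrand of $I_{1j}$, the terms in $\gamma$ cancel, leaving

$$s^2v_1\Big(a_2\Delta\,\frac{t^2}2+\chi(\widehat W_1-W_0)\,t(t'-t)\Big)+O(s^3).$$

Both $t^2/2$ and $t(t'-t)$ integrate to $\tau^4/24$. Therefore, up to $O(s^3)$,

$$I_{1j}=\frac{s^2\tau^4}{24}v_1\big(a_2\Delta+\chi(\widehat W_1-W_0)\big),\qquad I_{j1}=\frac{s^2\tau^4}{24}v_j\big(-a_2\Delta+\chi(\widehat W_j-W_0)\big).$$

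We also have

$$\int_0^\tau(\phi_j-\phi_1)\,\hat b\,dt=F_1(s)+\frac{s^2\tau^4}8a_2\Delta\chi W_0+O(s^3),$$

$$\widetilde B=F_2(s)+\frac{s\tau^3}6\big(2\chi W_0-v_1-v_j\big)+O(s^2),$$

where $F_1=sa_2\Delta\tau^3/6+O(s^2)$ and $F_2=\tau^2/2+O(s)$ do not depend on $y_0$. Dividing,

$$\frac{\widetilde A}{\widetilde B}=1+\frac{F_1(s)}{F_2(s)}+\frac{s^2\tau^2}{36}J(y_0)+O(s^3), \tag{13}$$

with

$$J=a_2\Delta\,(\chi W_0+v_1+v_j)+3\chi\Big(v_1(W_0-\widehat W_1)-v_j(W_0-\widehat W_j)\Big).$$

**The function $J$ is not constant.** Take $y_0=o_1+\lambda\mathbf e$ and let $L\to\infty$. The quantities $|M_i|$, $\widehat W_i$, $v_j$ and $\Delta$ converge to limits independent of $\lambda$. The limit of $|M_1|$ is positive, and $\Delta\to(1-R_1)\varpi/N\ne0$. Moreover $W_0\to\Omega(\lambda)$ and $v_1/|M_1|\to1+\Xi(\lambda)$, where

$$\Omega=\frac2N\Big(\sqrt{\lambda^2+R_1^2}-\sqrt{\lambda^2+\rho^2R_1^2}\Big),\qquad\Xi=\Big(\frac{\lambda^2+\rho^2R_1^2}{\lambda^2+R_1^2}\Big)^{3/2}-1 .$$

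As $\lambda\to\infty$, the functions $1,\Omega,\Xi,\Omega\Xi$ have exact orders $1,\lambda^{-1},\lambda^{-2},\lambda^{-3}$, so they are linearly independent. The limit of $J$ is a linear combination of them, and it is the same for all $j\ge2$.

If $b_3\ne0$, the coefficient of $\Omega\Xi$ is $\lim3\chi|M_1|\ne0$. If $b_3=0$, then $a_2\ne0$ by Assumption 3, and the coefficient of $\Xi$ is $\lim a_2\Delta|M_1|\ne0$.

We can thus choose two values of $\lambda$ at which the limit of $J$ differs. For large $L$, the function $J$ differs at the two probe points. By Equation (13), so does $\widetilde A/\widetilde B$ for small $s>0$. ∎

We now fix the two values of $\lambda$, then $L$, and decrease $s_0$ so that Lemma 5 holds on $(0,s_0)$.

**Lemma 6 (All degrees are available).** There is $s\in(0,s_0)$ such that, at the first probe point, $A_{2,q}\ne0$ for every even $q\ge0$.

*Proof.* By Lemma 2, Proposition 3 and Equation (7), the integrals in Equation (11) are analytic in $s$ on a common interval around $0$. The factor $\pi_1\psi^1_t$ is $s$ times a positive constant, up to $O(s^2)$.

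For $q=0$, the bracket in Equation (11) is $a_1+O(s)$. For $q\ge2$, we use Equations (3) and (4). Since $\beta_0$ is $\Gamma$-invariant, only the second pair contributes to this coefficient of $W$, and the bracket equals

$$s\,a_1b_2\,t\cdot\frac2N\,\frac{(2q-3)!!}{q!}\,\rho_2^q\,|x_2^+-y_0|^{1-2q}+O(s^2).$$

So none of these analytic functions vanishes identically. Their zeros form a countable set, which we avoid. ∎

This fixes $s$, and hence $\beta_0$, $Z$ and $\mathcal O$, independently of $V$, $r$ and $\varepsilon$.

### A.6. Proof of the Main Results

*Proof of Theorem 1.* Identify each of $E_1,\dots,E_P$ with $\mathbb R^{m+1}$, and set $\iota_0(u)=X(u,\dots,u)$. We may assume that $V$ is polynomial. Indeed, approximate it in $C^r$ by a polynomial map, take the odd part, and project onto the tangent spaces of $S^m$.

**Following.** On $\mathcal S$, the function $\langle u_1,u_j\rangle^2-\frac1{m+1}$ is the inner product of the traceless parts of $u_1u_1^\top$ and $u_ju_j^\top$. It is thus a sum of products of harmonic quadratic forms. By Lemmas 4 and 5, we can combine the two probe points to cancel the first component while keeping the $j$-th. Summing over $j$, we find that $\mathcal V$ contains the field $V_0$ given by

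$$\dot u_1=0,\qquad\dot u_j=\tfrac12\nabla_j\langle u_1,u_j\rangle^2\quad(j\ge2).$$

This field vanishes on the diagonal $\mathcal D=\{u_1=\dots=u_P\}$. Its linearization there is $\dot w_1=0$ and $\dot w_j=w_1-w_j$. Hence $\mathcal D$ is an attracting manifold of equilibria, and the projection of Fact 1 is $\Pi(w_1,\dots,w_P)=(w_1,\dots,w_1)$.

**Steering.** Let

$$\mathcal Q(u_1,u_2)=\langle u_1,u_2\rangle\,\langle u_1,V(u_2)\rangle .$$

This is a quadratic form in $u_1$, and it is harmonic because $V(u_2)\perp u_2$. Its coefficients are even polynomials in $u_2$, hence finite sums of spherical harmonics of even degree. By Lemmas 4 and 6, $\mathcal V$ contains a field $V_1$ whose first component is $\nabla_1\mathcal Q$. On $\mathcal D$, this component equals $V(u_1)$.

By Fact 1, for small $\eta>0$ the field $V_0+\eta V_1\in\mathcal V$ has an $(r+1)$-normally attracting manifold close to $\mathcal D$. The field induced on it is $\eta(V+o(1))$ in $C^r$. Fix such an $\eta$. By Fact 2, these conclusions hold, with errors as small as required, for all fields in an open $C^{r+1}$-neighborhood $\mathcal W$ of $V_0+\eta V_1$.

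**Realization by data.** By (10), there are a distribution $\nu$ on $Y$ and a constant $C'>0$ such that $C'\int\mathsf T_y\,d\nu\in\mathcal W$. Put

$$\beta_1=(1-\delta)\beta_0+\delta\nu .$$

By Propositions 3 and 4 and Fact 1, for small $\delta>0$, Equation (2) with target $\beta_1$ has an $(r+2)$-normally attracting manifold $C^{r+2}$-close to $\mathcal O$. The induced field on $\mathcal S$, multiplied by $C'/\delta$, lies in $\mathcal W$.

Fix such a $\delta$, small enough that $\|\beta_1-\beta_0\|_{\rm TV}\le\varepsilon$. By Lemma 2 and Fact 2, the same conclusions hold for every $\beta$ on $Z$ weakly close to $\beta_1$.

Composing the two embeddings gives $\iota$, with $C=\eta\delta/C'$. The manifold $\iota(S^m)$ is an attractor of the flow restricted to a compact attractor, so it is asymptotically stable for the full flow. ∎

*Proof of Corollary 1.* Take $P=2$, and let $\beta$ be an empirical measure close to $\beta_1$.

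For item 1, take $m=1$ and let $V$ be the rotation field, which is odd. For small $\varepsilon$, the field $\widetilde V$ has no zero, so $\iota(S^1)$ is an attracting periodic orbit. The generated distribution varies along it because $\iota$ is close to $\iota_0$. No function can decrease strictly around a periodic orbit.

For item 2, take $m=3$. Let $V$ contain the suspension of the hyperbolic attractor of Plykin (1974), which lies in a solid torus in $\mathbb R^3$. Hyperbolic attractors persist under $C^1$-small perturbations. ∎

*Proof of Remark 1.* As $\lambda\to\infty$, softplus converges uniformly to ReLU, and its derivative converges boundedly almost everywhere. By the Cauchy–Schwarz inequality, the Gaussian expectations in the NTK recursion converge locally uniformly over covariance matrices with positive diagonal. Differentiating the Gaussian density shows that they converge with all derivatives over nondegenerate matrices. The same holds for the one-dimensional expectations that define the kernel on the diagonal.

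The proof of Lemma 1 shows that, near the origin, the ReLU covariances are nondegenerate off the diagonal. By induction on the layers, the kernels converge in the sense of item 2 of Lemma 2. The last step of the proof of Theorem 1 then applies to this perturbation. ∎

### A.7. Potentials

*Proof of Proposition 1.* Let $K$ be the Gram matrix of the three points $x_1,x_2,x_3$, and take $\alpha=\sum_ip_i\delta_{x_i}$. If a potential exists, then the form $\sum_ic(f_\tau(x_i))\,dp_i$ is closed on the open simplex. At each $p$, its exterior derivative is analytic in $\tau\in[0,\infty)$, since Equation (1) is an analytic ODE with global solutions. It suffices to find $p$ at which this function of $\tau$ is not identically zero.

Let $g=a_1\int k(\cdot,z)\,d(\alpha-\beta)(z)$ and $g_i=g(x_i)$. Then

$$f_\tau=\tau g+\frac{\tau^2}2\big(a_2\mathcal T_\alpha g-b_2\mathcal T_\beta g\big)+O(\tau^3).$$

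The forms $\sum_ig_i\,dp_i$ and $\sum_i(\mathcal T_\beta g)(x_i)\,dp_i$ are closed, since their coefficients are affine in $p$ with symmetric matrices. Use $dg_j=a_1\sum_iK_{ij}\,dp_i$. Up to closed forms and $O(\tau^3)$, what remains is

$$\frac{\tau^2}2\sum_j\Big(c_2\,g_j^2\,dp_j+\frac{a_2c_1}{a_1}\,p_jg_j\,dg_j\Big).$$

On the simplex, its exterior derivative is

$$\frac{\tau^2}2(2a_1c_2-a_2c_1)\Big(\sum_iv_ig_i\Big)dp_1\wedge dp_2,\qquad v=(K_{13}-K_{12},\ K_{12}-K_{23},\ K_{23}-K_{13}).$$

The vector $v$ is nonzero and tangent to the simplex. The derivative of $\sum_iv_ig_i$ along $v$ is $a_1v^\top Kv\ne0$, so this sum is nonzero at some $p$. ∎

*Proof of Proposition 2.* Equation (1) becomes

$$\partial_tf_t=a_1\int k(\cdot,z)\,d(\alpha-\beta)(z)-b_2\mathcal T_\beta f_t,$$

so $f_\tau=a_1\int k_\tau(\cdot,z)\,d(\alpha-\beta)(z)$. The operator $\mathcal T_\beta$ is self-adjoint on the reproducing kernel Hilbert space of $k$. Hence $k_\tau$ is a symmetric positive semi-definite kernel, independent of $\alpha$. The first variation of $\mathscr C$ is therefore $c_1f_\tau$. Differentiating in the positions gives $\nabla_{x_\ell}\mathscr C=\frac{c_1}N\nabla f_\tau(x_\ell)$, which proves the last claim. ∎
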